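# Phantom Tiny Clusters in Random Bipartite Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Tiny clusters in a bipartite graph can be found by running $k$-means on the left side and letting each left cluster vote for its right vertices. We ask what this method returns when there are no clusters and every edge has probability $q<1/2$. For large $k$ there is a sharp threshold in the number of left vertices. *Above* it, every near-optimal $k$-means solution yields tiny right clusters of density $1-q$. We compute their size, the fraction that survives an SVD step, and the size at which real clusters displace them.

## 1 Introduction

Neumann [11] showed that a bipartite graph can reveal right clusters far smaller than $\sqrt n$, where $n$ is the number of right vertices. One clusters the left side and then gives each left cluster the right vertices that have many neighbors in it. His implementation, `pcv` (*project, cluster, vote*), obtains the left clusters from an SVD followed by $k$-means.

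Recovery guarantees assume that clusters exist, which a user does not know. Moreover, the vote reuses the edges that selected the voters. So we ask: *can the method invent tiny clusters, and what do they look like?*

One might expect $k$-means to spread its overfitting over all $n$ coordinates, so that the vote rounds it away. We show that this happens only while the left side is small. With more data, the overfitting concentrates on $\Theta(\ln k)$ right vertices per cluster. We call the resulting biclusters *phantoms*.

**Bipartite Stochastic Block Models.** Let $G=(U\cup V,E)$ have $m=k\ell$ left vertices and $n$ right vertices. Its biadjacency matrix is $B$, with rows $B_u$. In the model of [11], $U$ is partitioned into $U_1,\dots,U_k$, and each $U_i$ comes with a set $V_i\subseteq V$. Edges appear independently, with probability $p$ in the blocks $U_i\times V_i$ and with probability $q<p$ elsewhere. The graph is *pure noise* if all $V_i$ are empty.

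Throughout, $p$ and $q\in(0,1/2)$ are fixed, and
$$n,k\to\infty,\qquad \ln k\le n^{1/4},\qquad \frac{\ell\ln k}{n}\to\alpha\in(0,\infty].$$
Limits of random quantities are in probability.

**Main Theoretical Results.** We study the following algorithm, for a fixed $\theta\in(q,1-q)$.

1. Project the rows of $B$ onto its top $d$ right singular vectors.
2. Partition $U$ into at most $k$ sets $\tilde U_j$ whose $k$-means cost on the projected rows is within $o(m\ln k)$ of the minimum.
3. Let $\tilde V_j$ contain the vertices with at least $\theta|\tilde U_j|$ neighbors in $\tilde U_j$.

The choice $d=n$ means no projection, and `pcv` uses $d=\min\{k,n\}$ by default. Let $\tilde r=\frac1m\sum_j|\tilde U_j||\tilde V_j|$ be the average size of a left vertex's right cluster. Let $\tilde p$ be the edge density of $\bigcup_j\tilde U_j\times\tilde V_j$. Write $D(x\|q)$ for the Kullback–Leibler divergence of Bernoulli variables, in nats, and set
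$$\sigma^2=q(1-q),\qquad \kappa=\frac{\ln\frac{1-q}{q}}{1-2q},\qquad \beta=2\kappa\sigma^2\in(0,1),$$
$$\alpha_c=\frac12\Big(\frac{\beta}{1-\beta}+\ln(1-\beta)\Big),\qquad r_0=\frac{\ln k}{D(1-q\|q)}.$$

**Theorem 1.** *Let $G$ be pure noise and $d=n$. Then*
$$\tilde r/r_0\to\max\{0,\,1-\alpha_c/\alpha\}.$$
*If $\alpha>\alpha_c$, then $\tilde p\to1-q$. If $\alpha=\infty$, then all but $o(m)$ left vertices have a right cluster of size $(1+o(1))r_0$.*

For example, $q=0.03$ gives $\alpha_c\approx0.016$. Beyond this point, the algorithm reports blocks of density 97% in a structureless graph of density 3%. The threshold has the form $\ell r_0=\Theta(n)$, the same scale as the tradeoff in [11] for real clusters.

To see where $1-q$ comes from, note that choosing a vertex's cluster provides $\ln k$ nats of freedom. Moving one density from $q$ to $x$ uses $D(x\|q)$ nats and saves $(x-q)^2$ in cost. The ratio is best at $x=1-q$. When $\ell$ is small, it is cheaper still to amplify the sampling fluctuations that are already present.

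The second result describes the effect of the projection.

**Theorem 2.** *Let $G$ be pure noise, $\alpha=\infty$, $d/\ln k\to\infty$ and $d/n\to\gamma\in[0,1]$. Then*
$$\tilde r/r_0\to\frac{\gamma}{\gamma+(1-\gamma)\beta},$$
*and $\tilde p\to1-q$ if $\gamma>0$.*

So the SVD matters even with unlimited data. It removes the phantoms, to leading order, exactly when $d=o(n)$. For $q=0.03$, keeping 18% of the dimensions preserves half of their size.

Finally, we plant real clusters. An algorithm *recovers* them if, after relabeling, it places all but $o(m)$ left vertices correctly and $\tilde V_i=V_i$ for all but $o(k)$ indices. As in [11], the quality of the left clusters is
$$Q=\frac1k\sum_i\max_j\frac{|U_i\cap\tilde U_j|}{|U_i\cup\tilde U_j|}.$$

**Theorem 3.** *Let $\alpha=\infty$ and $d=n$. Suppose $|U_i|=\ell$, $|V_i|=r=(c+o(1))\ln k$ with $c>0$, and $\max_{i\ne j}|V_i\cap V_j|=o(\ln k)$.*

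*(a) If $c\kappa(p-q)^2>1$, the algorithm recovers the clusters with high probability.*

*(b) If $c\kappa(p-q)^2<1$, it returns phantoms: $Q\to0$, $\tilde r/r_0\to1$ and $\tilde p\to1-q$.*

*(c) Replace the squared distance from $B_u$ to a center $x$ by $\sum_vD(B_{uv}\|x_v)$. Then the algorithm recovers the clusters with high probability if $cD(p\|q)>1$. If $cD(p\|q)<1$ and the left partition is uniformly random, no algorithm does.*

Random right clusters, as in the experiments of [11], satisfy the overlap condition with high probability. Thus $k$-means needs right clusters that are larger than necessary by the factor $D(p\|q)/(\kappa(p-q)^2)$. This factor equals 1 only for $p=1-q$. It is about 2.1 for $p=0.2$ and $q=0.03$, and it is unbounded as $p=2q\to0$.

All three results are asymptotic in $k$. They concern near-optimal solutions and make no claim about other local optima of Lloyd's algorithm.

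## 2 Related Work

**Spurious Clusters.** Random binary matrices contain small dense submatrices [14], and hard assignments bias the estimated centers [5, 13]. Lederman et al. [10] show that almost every partition can be a fixed point of Lloyd's algorithm in high dimension. The closest work in spirit is by Vinnikov and Shalev-Shwartz [16], who show that $k$-means can recover the axes of sparse independent components. These works do not determine the density or size of phantoms, or a threshold for their appearance.

**Exact $k$-Means.** For Gaussian mixtures, Even, Giraud and Verzelen [7] prove that exact $k$-means is optimal up to a constant factor. Theorem 3 finds the exact constant in the bipartite model, where the loss can be arbitrarily large. It does not conflict with the guarantee of [11], which requires right clusters to differ in $\Omega(k^2\log m)$ vertices.

Banks et al. [3] bound the $k$-means objective on Gaussian noise by a first-moment argument. Their upper and lower detection thresholds differ by $\sqrt2$ for large $k$. Locating $\alpha_c$ requires a lower bound on the objective that loses no constant, which we prove in Lemma 7.

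**Techniques.** The constant $\kappa$ comes from the Kearns–Saul inequality [9], in the form of [12]. Lemma 6 is the random coding argument of rate-distortion theory. Lemma 7 combines a conditional second moment, as in [3], with Frieze's use of concentration [8] and Lindeberg replacement [6]. Lemma 9 is a weak isotropic law, in the sense of [4], for uncentered matrices of unrestricted height. The objective in Theorem 3(c) is Bregman clustering [2].

## 3 Bounding the Gain of the Left Clusters

We use countably many estimates, each holding with probability $1-o(1)$ for every fixed tolerance. By diagonalization, we may assume that they all hold with tolerance $o(1)$ and treat the graphs as a deterministic sequence. We pass to subsequences whenever a bounded quantity or measure has to converge.

### 3.1 Gains and Profiles

Let $N=m\ln k$ and $\nu=1/\alpha=\lim kn/N$. For nonempty $S\subseteq U$, let $x_S$ be the average of the rows in $S$ and let $g(S)=|S|\,\|x_S-q\mathbf 1\|^2$. A *family* $\mathcal F$ consists of at most $k$ disjoint nonempty subsets of $U$. Its *profile* is the measure
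$$\mu_{\mathcal F}=\frac1N\sum_{S\in\mathcal F}\sum_{v\in V}|S|\,(x_{Sv}-q)^2\,\delta_{x_{Sv}}$$
on $[0,1]$. Its *gain* is the total mass $g(\mathcal F)=\sum_Sg(S)/N$.

The $k$-means cost of a partition is $\sum_u\|B_u-q\mathbf 1\|^2-Ng(\mathcal F)$. So for $d=n$, step 2 maximizes the gain up to $o(1)$. The profile $\mu$ of the output also determines the vote:
$$\frac{\tilde r}{\ln k}=\int_{[\theta,1]}\frac{d\mu(x)}{(x-q)^2},\qquad \frac{\tilde p\,\tilde r}{\ln k}=\int_{[\theta,1]}\frac{x\,d\mu(x)}{(x-q)^2}.$$
Since $D(1-q\|q)=\kappa(1-2q)^2$, weak convergence gives
$$\mu\to a\delta_q+b\delta_{1-q}\quad\Longrightarrow\quad\tilde r/r_0\to\kappa b,\ \text{ and }\ \tilde p\to1-q\text{ if }b>0.\tag{1}$$

Define $\chi(x)=D(x\|q)/(x-q)^2$, extended continuously by $\chi(q)=1/(2\sigma^2)$.

**Lemma 4** ([9, 12]). *The minimum of $\chi$ on $[0,1]$ is $\kappa$, attained only at $1-q$. In particular, $\beta<1$.*

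*Proof.* The function $f(x)=D(x\|q)-\kappa(x-q)^2$ satisfies $f(x)=f(1-x)$ and $f(q)=f'(q)=f'(1/2)=0$. As $f''(x)=1/(x(1-x))-2\kappa$, the derivative $f'$ is strictly concave on $(0,1/2]$. Hence $f'<0$ on $(0,q)$, $f'>0$ on $(q,1/2)$, and $f''(q)>0$. ∎

### 3.2 Proposition and Analysis

Call $S$ *small* if $|S|<\sqrt\ell$, and *large* otherwise. Note that $\ell=\Omega(n^{3/4})$.

**Proposition 5.** *In pure noise, the gains of all families are bounded, and the following hold.*

*(a) Uniformly over small sets, $g(S)\le n\sigma^2+o(\ell\ln k)$.*

*(b) Let $\mathcal F$ consist of $(\zeta+o(1))k$ large sets covering at most $(w+o(1))m$ vertices. If $\mu_{\mathcal F}\to a\delta_q+\mu'$ with $\mu'(\{q\})=0$, then*
$$ta+\int\chi\,d\mu'\le w-\frac{\zeta\nu}{2}\ln(1-2\sigma^2t)\qquad\text{for all }0\le t<\frac1{2\sigma^2}.\tag{2}$$

*(c) If $\nu=0$, then uniformly over all families, $\int\chi\,d\mu_{\mathcal F}\le|\bigcup\mathcal F|/m+o(1)$.*

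*Proof.* For fixed $S$ and $v$, Chernoff's bound gives
$$\Pr\big(|S|\,D(x_{Sv}\|q)>y\big)\le2e^{-y}.\tag{3}$$
So $g(S)$ is a sum of $n$ independent, uniformly subexponential variables of mean $\sigma^2$. Since $n=O(\ell\ln k)$, Bernstein's inequality bounds the probability of an excess $\varepsilon\ell\ln k$ by $e^{-\Omega(\ell\ln k)}$. There are at most $(m+1)^{\sqrt\ell}=e^{o(\ell\ln k)}$ small sets. This proves (a).

Let $h$ be continuous with $0\le h<\chi$. As $|S|\to\infty$, the central limit theorem gives
$$\mathbf E\exp\big(|S|\,h(x_{Sv})(x_{Sv}-q)^2\big)\to(1-2\sigma^2h(q))^{-1/2}.$$
Uniform integrability follows from (3), because $\max h/\chi<1$. For a fixed family, the variables $x_{Sv}$ are independent. At most $2^mk^{m'}$ families cover exactly $m'$ vertices, and $m=o(N)$. Markov's inequality and a union bound therefore show that every family of large sets satisfies
$$\int h\,d\mu_{\mathcal F}\le\frac{|\bigcup\mathcal F|}{m}-\frac{|\mathcal F|\,n}{2N}\ln(1-2\sigma^2h(q))+o(1).$$
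Taking $h=\kappa/2$ and using (a) bounds all gains.

Pass to the limit for a countable dense set of functions $h$, and hence for all of them. Then let $h$ tend to $\chi$ pointwise off $q$, with $h(q)=t$. This proves (b).

If $\nu=0$, the small sets contribute $o(1)$ by (a). Letting $t\uparrow\chi(q)$ in (b) gives (c) along every convergent sequence of families, and so uniformly. ∎

## 4 Constructing the Left Clusters

We build a partition that matches Proposition 5. Part of its gain sits on a few coordinates per cluster, and the rest is spread over all coordinates.

### 4.1 Concentrated Gain

**Lemma 6.** *Let $P,P'$ be laws on $\mathbb R$, where $P'$ has mean $y$ and $\mathrm{KL}(P'\|P)\le I$ with $0<I<\infty$. Suppose the empirical distribution of a vector in $\mathbb R^{n'}$ converges weakly to $P$ in probability. Let $K\to\infty$ with $\ln K=o(n')$, and fix $\varepsilon\in(0,1)$. Draw $K$ independent uniform sets of $r=\lfloor(1-\varepsilon)\ln K/I\rfloor$ coordinates. With high probability, the vector has average at least $y-\varepsilon$ on one of them.*

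*Proof.* Cut a long bounded interval into short intervals $J_i$ whose endpoints are not atoms of $P$. Let $w_i$ be the $P'$-probability of $J_i$, conditioned on the long interval. We can arrange that $\sum_iw_i\inf J_i\ge y-\varepsilon/2$. By the data processing inequality, we can also arrange that $I'=\sum_iw_i\ln(w_i/P(J_i))\le(1+\varepsilon)I$.

Prescribe counts $w_ir+O(1)$ that sum to $r$, using only intervals with $w_i>0$. By Stirling's formula and $r=o(n')$, a random set has these counts with probability $e^{-rI'+o(r)}\ge K^{-1+\varepsilon^2-o(1)}$. So one of the $K$ sets has them with high probability. ∎

### 4.2 Spread Gain

Let $\phi(\lambda)=\frac12(\lambda-\ln(1+\lambda))$. This function is convex and increasing on $[0,\infty)$, with $\phi(0)=0$.

**Lemma 7.** *Fix $\lambda>0$. Let $K\to\infty$, $\ln K=o(n)$ and $\ell\ln K=(\phi(\lambda)+o(1))n$. With high probability, the rows of a $K\ell\times n$ pure noise matrix can be partitioned into $K$ sets of size $\ell$ with $\sum_Sg(S)\ge(1+\lambda-o(1))\sigma^2Kn$.*

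*Proof.* Let $\pi=(S_1,\dots,S_K)$ range over ordered partitions into sets of size $\ell$. Their number lies between $(K/e)^{K\ell}$ and $K^{K\ell}$. For a real $K\ell\times n$ matrix $X$, put $Y^\pi_j=\ell^{-1/2}\sum_{u\in S_j}X_u$.

Fix $\varepsilon>0$. Choose a smooth, compactly supported $f$ with $0\le f(y)\le y^2$ whose mean under $\mathcal N(0,1+\lambda)$ exceeds $1+\lambda-\varepsilon$. Let
$$F(X)=\max_\pi\sum_{j,v}f(Y^\pi_{jv}).$$
For $X_{uv}=(B_{uv}-q)/\sigma$ we have $g(S_j)=\sigma^2\|Y_j^\pi\|^2$. So it suffices to show that $F\ge(1+\lambda-\varepsilon-o(1))Kn$ for this matrix. We first treat Gaussian matrices.

*Step 1: a planted model.* Choose a uniform ordered partition $(U_1,\dots,U_K)$ into sets of size $\ell$. Let $X_u=\sqrt{\lambda/\ell}\,\xi_i+Z_u$ for $u\in U_i$, where the $\xi_i$ and $Z_u$ are independent standard Gaussian vectors. The density of $X$ relative to the standard Gaussian law is the average $L$, over all $\pi$, of
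$$L_\pi=\prod_j(1+\lambda)^{-n/2}\exp\Big(\frac{\lambda\|Y_j^\pi\|^2}{2(1+\lambda)}\Big).$$
We claim that $L\le e^{o(Kn)}$ with high probability in the planted model.

Fix the planted partition and a small $\eta$ with $1/\eta\in\mathbb N$. Given $\pi$, let $T_j$ be the union of those cells $S_j\cap U_i$ that have more than $\eta\ell$ elements, and let $\rho_j=|T_j|/\ell$. Write $Y_j^\pi=a_j+b_j$, where
$$a_j=\ell^{-1/2}\sum_{u\in T_j}X_u+\sqrt\lambda\sum_iw_{ij}\xi_i,\qquad b_j=\ell^{-1/2}\sum_{u\in S_j\setminus T_j}Z_u,$$
and $w_{ij}=|(S_j\setminus T_j)\cap U_i|/\ell\le\eta$.

The first term of $a_j$ has independent centered Gaussian coordinates of variance at most $\rho_j+\lambda\rho_j^2$. Since $\ell=o(n)$, there are at most $K^{1/\eta}2^{\ell/\eta}=e^{o(n)}$ possible sets $T_j$. With high probability, this term therefore has squared norm at most $(\rho_j+\lambda\rho_j^2+\eta)n$ for all of them.

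Also with high probability, $\|\xi_i\|^2\le2n$ and $|\langle\xi_i,\xi_{i'}\rangle|\le\eta n$ for all $i\ne i'$. Then the second term has squared norm at most $3\lambda\eta n$. Hence, on an event $\mathcal A$ of probability $1-o(1)$,
$$\|a_j\|^2\le\big(\rho_j(1+\lambda\rho_j)+O(\sqrt\eta)\big)n\qquad\text{for all }\pi\text{ and }j.\tag{4}$$

For fixed $\pi$, the $b_j$ are independent $\mathcal N(0,(1-\rho_j)I_n)$ vectors, independent of all the $a_j$. Integrating over them gives
$$\mathbf E[L_\pi\mid a_1,\dots,a_K]=\prod_j(1+\lambda\rho_j)^{-n/2}\exp\Big(\frac{\lambda\|a_j\|^2}{2(1+\lambda\rho_j)}\Big).$$
Put $R=\sum_j|T_j|$. By (4) and $\phi(\lambda\rho_j)\le\rho_j\phi(\lambda)$,
$$\mathbf E[L_\pi1_{\mathcal A}]\le\exp\Big(n\sum_j\phi(\lambda\rho_j)+O(\sqrt\eta)Kn\Big)\le K^R\,e^{(O(\sqrt\eta)+o(1))Kn}.$$

We count the partitions with a given $R$. Choose the set $\bigcup_jT_j$, and for each $U_i$ a list of $1/\eta$ labels that includes the labels of its cells in this set. Then label the rows of $\bigcup_jT_j$ from the lists and the other rows freely. This gives at most $2^{K\ell}K^{K/\eta}\eta^{-K\ell}K^{K\ell-R}$ partitions, a fraction at most $K^{-R}e^{o(Kn)}$ of the total.

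Summing over $R$ gives $\mathbf E[L1_{\mathcal A}]\le e^{(O(\sqrt\eta)+o(1))Kn}$. As $\eta$ is arbitrary, Markov's inequality proves the claim.

*Step 2: Gaussian noise.* In the planted model, $F\ge(1+\lambda-\varepsilon)Kn$ with high probability, by the law of large numbers for the planted partition. By Step 1, this event has probability at least $e^{-o(Kn)}$ under the standard Gaussian law. The function $F$ is $O(\sqrt{Kn})$-Lipschitz. By Gaussian concentration, it exceeds its mean by $\Omega(Kn)$ only with probability $e^{-\Omega(Kn)}$. Thus $\mathbf EF\ge(1+\lambda-\varepsilon-o(1))Kn$ for standard Gaussian $X$.

*Step 3: Bernoulli noise.* For a constant $t$, let
$$F_t=t^{-1}\ln\sum_\pi\exp\Big(t\sum_{j,v}f(Y^\pi_{jv})\Big).$$
Then $|F_t-F|=O(Kn/t)$. The third derivative of $F_t$ in any one entry is $O_t(\ell^{-3/2})$.

Replace the Gaussian entries one at a time by the standardized Bernoulli entries. The first two moments agree, so by Taylor's formula $\mathbf EF_t$ changes by $O_t(K\ell n\cdot\ell^{-3/2})=o(Kn)$ in total. As $t$ is arbitrary, the bound on $\mathbf EF$ carries over. Finally, one Bernoulli entry changes $F$ by $O(\ell^{-1/2})$. McDiarmid's inequality gives $F=\mathbf EF+o(Kn)$ with high probability. ∎

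### 4.3 Proposition and Analysis

Note that $\alpha_c=\phi(\beta/(1-\beta))$. From now on, define $\lambda$, $s$ and $\Gamma$ by
$$\phi(\lambda)=\min\{\alpha,\alpha_c\},\qquad s=1-\nu\phi(\lambda)=\max\{0,1-\alpha_c/\alpha\},\qquad\Gamma=\nu\sigma^2(1+\lambda)+\frac s\kappa.$$

**Proposition 8.** *In pure noise, some partition into at most $k$ sets has gain at least $\Gamma-o(1)$.*

*Proof.* Let $k_1=\lceil k^s/\ln k\rceil$ and $k_2=\lceil k^{1-s}/\ln k\rceil$, so that $k_1k_2=o(k)$. Reserve a set $V'$ of $\lceil\sqrt n\rceil$ right vertices.

We first form $k_1$ groups using only $V'$. If $s=0$, the single group is $U$. Otherwise, draw $k_1$ random subsets of $V'$ of size $r=\lfloor(1-\varepsilon)\ln k_1/D(1-q\|q)\rfloor$. Apply Lemma 6 with $P=\mathrm{Ber}(q)$ and $P'=\mathrm{Ber}(1-q)$. By Markov's inequality, all but $o(m)$ left vertices have at least $(1-q-\varepsilon)r$ neighbors in one of these subsets.

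Group the vertices by such a subset. By convexity, for any set $S$ inside a group, the coordinates in $V'$ contribute to $g(S)$ at least
$$|S|\,r\,(1-2q-\varepsilon)^2\ge(s/\kappa-O(\varepsilon))\,|S|\ln k.$$

Cut each group into blocks of $k_2\ell$ vertices. This loses at most $k_1k_2\ell=o(m)$ vertices. If $\nu=0$, then $k_2=1$ and the blocks are our clusters.

If $\nu>0$, then $\ell\ln k_2=(\phi(\lambda)+o(1))n$, and the blocks are independent of the columns outside $V'$. Split each block into $k_2$ clusters of size $\ell$ by applying Lemma 7 to these columns. Its bound holds for all but an $o(1)$ fraction of the blocks. This adds $\nu\sigma^2(1+\lambda)-o(1)$ to the gain.

If vertices are left over, we have used fewer than $k$ clusters, and we put them into one more. Letting $\varepsilon\to0$ finishes the proof. ∎

For $\alpha=\infty$, this construction takes polynomial time.

## 5 Identifying the Right Clusters

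*Proof of Theorem 1.* Suppose the output has $(\zeta+o(1))k$ large clusters, with limiting profile $a\delta_q+\mu'$ where $\mu'(\{q\})=0$. Let $b$ be the mass of $\mu'$ and let $a'$ be the limiting gain of the small clusters. Propositions 5(a) and 8 give
$$a'\le(1-\zeta)\nu\sigma^2,\qquad a+b+a'\ge\Gamma.$$

Let $t=\lambda/(2\sigma^2(1+\lambda))$. Then $t\le\kappa$, with equality if $s>0$. Hence $t\Gamma=\nu\lambda/2+s=1+\frac\nu2\ln(1+\lambda)$. Lemma 4 and (2) with $w=1$ yield
$$\begin{aligned}t\Gamma&\le t(a+b+a')\\&\le ta+\int\chi\,d\mu'+ta'\\&\le1+\frac\nu2\Big(\zeta\ln(1+\lambda)+(1-\zeta)\frac{\lambda}{1+\lambda}\Big)\\&\le t\Gamma.\end{aligned}$$
So all four inequalities are equalities.

- The fourth forces $\nu(1-\zeta)=0$, since $\lambda/(1+\lambda)<\ln(1+\lambda)$. Thus $a'=0$.
- The second forces $\mu'=b\delta_{1-q}$, by Lemma 4.
- The third says that (2) is tight at the interior point $t$. Differentiating there gives $a=\nu\sigma^2(1+\lambda)$.
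- The first then gives $b=s/\kappa$.

Hence the optimal gain tends to $\Gamma$, and the profile of the output tends to
$$\nu\sigma^2(1+\lambda)\,\delta_q+(s/\kappa)\,\delta_{1-q}.\tag{5}$$
The first two claims follow from (1).

Now let $\alpha=\infty$. Suppose the clusters with $|\tilde V_j|>(1+\varepsilon)r_0$ cover $(w+o(1))m$ vertices. By (5), their profile tends to some $b'\delta_{1-q}$. Their contribution to $\tilde r/r_0$ tends to $\kappa b'$, so $\kappa b'\ge(1+\varepsilon)w$. Proposition 5(c) gives $\kappa b'\le w$, so $w=b'=0$. This holds for every $\varepsilon>0$, while the average size is $(1+o(1))r_0$. The last claim follows. ∎

## 6 Adding the Projection

Assume the setting of Theorem 2, so that $kn=o(N)$ and $m/n\to\infty$. Let $\Pi$ be the projection in step 1 and put $y_S=x_S-q\mathbf 1$. Up to $o(1)$, step 2 now maximizes
$$g_\Pi(\mathcal F)=\frac1N\sum_S|S|\,\|\Pi y_S\|^2.$$
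Set $\omega=\gamma+(1-\gamma)\beta$.

### 6.1 Projecting Sparse Vectors

**Lemma 9.** *Uniformly over unit vectors $y$ with at most $n^{1/3}$ nonzero entries, $\|\Pi y\|^2=\gamma+o(1)$.*

*Proof.* Let $M=(B^\top B-m\sigma^2I)/(\sigma^2\sqrt{mn})$. Bai and Yin [1] prove the following. If an $m\times n$ matrix $X$ has i.i.d. entries with mean 0, variance 1 and finite fourth moment, and $n,m/n\to\infty$, then the eigenvalue distribution of $(X^\top X-mI)/\sqrt{mn}$ tends to the semicircle law. Centering $B$ changes $M$ by a matrix of rank at most 2, so the same holds for $M$.

Fix a nonreal $z$. Let $R=(M-z)^{-1}$, $M^u=M-B_uB_u^\top/(\sigma^2\sqrt{mn})$ and $R^u=(M^u-z)^{-1}$. Both resolvents have norm $O(1)$. Since $\|B_u\|^2/\sqrt{mn}\to0$, the Sherman–Morrison formula gives
$$|R_{vv'}-R^u_{vv'}|=O\big((mn)^{-1/2}\big)\,|(R^uB_u)_v|\,|(R^uB_u)_{v'}|.$$

Every fixed moment of $(R^uB_u)_v$ is bounded. For $(R^u(B_u-q\mathbf 1))_v$, this follows from Hoeffding's inequality, because $R^u$ is independent of $B_u$. For $R^u\mathbf 1$, write $(M^u-z)\mathbf 1=\Lambda\mathbf 1+e$ with $\mathbf Ee=0$. Coordinate $v$ of the left side is a constant plus
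$$\sum_{u'\ne u}\frac{\deg(u')B_{u'v}}{\sigma^2\sqrt{mn}}.$$
So $|\Lambda|=\Omega(\sqrt{mn})$, and Hoeffding's inequality shows that $\|e\|/n$ has bounded moments. Hence so does the norm of $R^u\mathbf 1=(\mathbf 1-R^ue)/\Lambda$.

Reveal the rows one at a time. As $R^u$ does not depend on row $u$, each of the $m$ martingale differences of $R_{vv'}$ is $O((mn)^{-1/2})$ in every fixed $L^j$ norm. By Burkholder's inequality, $\sqrt n\,(R_{vv'}-\mathbf ER_{vv'})$ has bounded moments. So with high probability, all entries of $R$ lie within $n^{-0.4}$ of their means.

The columns of $B$ are exchangeable and $\|\mathbf ER\|=O(1)$. So the off-diagonal means are $O(1/n)$. The diagonal means all equal $\mathbf E\operatorname{tr}R/n$, which tends to the Stieltjes transform of the semicircle law at $z$. Since $n^{1/3}n^{-0.4}\to0$, the quantity $y^\top Ry$ tends to this transform uniformly in $y$.

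Applying this to a countable dense set of $z$ shows that the spectral measure of $M$ at $y$ tends to the semicircle law. That law has no atoms. Thus the distribution functions of this measure and of the eigenvalues of $M$ differ uniformly by $o(1)$. Evaluating them on both sides of the $d$-th largest eigenvalue gives $\|\Pi y\|^2=d/n+o(1)$. ∎

### 6.2 Proposition and Analysis

**Proposition 10.** *Some partition into at most $k$ sets has $g_\Pi\ge\omega/\kappa-o(1)$.*

*Proof.* Let $X_u=B_u-q\mathbf 1$, and let $X$ be a fresh copy of $X_u$. For a tuple $z=(z_1,\dots,z_k)$ of vectors in the unit ball, define
$$\hat\Phi(z)=\frac1m\sum_u\max_j\langle z_j,X_u\rangle,\qquad\Phi(z)=\mathbf E\max_j\langle z_j,X\rangle.$$
Partition $U$ by the maximizing index and call the result $\mathcal F$. Cauchy–Schwarz gives $\hat\Phi(z)^2\le g(\mathcal F)\ln k$. If all $z_j$ lie in the range of $\Pi$, it gives $\hat\Phi(z)^2\le g_\Pi(\mathcal F)\ln k$.

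Thus $\hat\Phi=O(\sqrt{\ln k})$ by Proposition 5, and $\Phi=O(\sqrt{\ln k})$ by Hoeffding's inequality. Both functions are sublinear in $z$. So moving each $z_j$ by at most $\varepsilon$ changes them by $O(\varepsilon\sqrt{\ln k})$.

Talagrand's inequality [15] states that a convex 1-Lipschitz function of independent $[0,1]$-valued variables deviates from its mean by $t$ with probability $O(e^{-\Omega(t^2)})$. For fixed $z$, the function $\hat\Phi$ is convex and $m^{-1/2}$-Lipschitz in $B$. So $|\hat\Phi-\Phi|>\varepsilon\sqrt{\ln k}$ has probability $O(e^{-\Omega(\varepsilon^2N)})$. A union bound over a net of $(3/\varepsilon)^{kn}=e^{o(N)}$ tuples gives $\sup_z|\hat\Phi-\Phi|=o(\sqrt{\ln k})$.

We may therefore treat $\Pi$ as fixed and bound $\Phi$. For each $\varepsilon$, we choose random unit vectors $z_j$ in the range of $\Pi$ such that, with high probability,
$$\max_j\langle z_j,X\rangle\ge(1-O(\varepsilon))\sqrt{(\omega/\kappa)\ln k}.\tag{6}$$
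This suffices, because the maximum is always at least $\langle z_1,X\rangle$, whose second moment is $\sigma^2$.

*Case $\gamma=0$.* Take $z_j=\Pi Z_j/\|\Pi Z_j\|$ with independent standard Gaussian $Z_j$. Since $d/\ln k\to\infty$, all $\|\Pi Z_j\|^2$ equal $(1+o(1))d$. The variable $\|\Pi X\|^2$ has mean $\sigma^2d$ and variance $O(d)$. Given $X$, the $\langle Z_j,\Pi X\rangle$ are independent Gaussians. So the maximum is $(1+o(1))\sqrt{2\sigma^2\ln k}$, and $2\sigma^2=\omega/\kappa$.

*Case $\gamma>0$.* Lemma 9 gives $\Pi_{vv}=\gamma+o(1)$ and $\Pi_{vv'}=o(1)$, uniformly for $v\ne v'$. From $\Pi^2=\Pi$ we get
$$\sum_{w\ne v}\Pi_{vw}^2\to\gamma(1-\gamma),\qquad\sum_w\Pi_{vw}\Pi_{v'w}\to0.$$
By the Lindeberg central limit theorem, any two coordinates of $\Pi X$ converge to independent copies of $\gamma(\xi-q)+Z$. Here $\xi\sim\mathrm{Ber}(q)$ and $Z\sim\mathcal N(0,\sigma^2\gamma(1-\gamma))$ are independent. Hence the empirical distribution of $\Pi X$ converges in probability to the law $P$ of this sum.

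Obtain $P'$ by giving $\xi$ the law $\mathrm{Ber}(1-q)$ and shifting $Z$ by $(1-\gamma)\beta(1-2q)$. Its mean is $\omega(1-2q)$. Adding the two divergences gives
$$\mathrm{KL}(P'\|P)\le\kappa(1-2q)^2\Big(1+\frac{(1-\gamma)\beta}{\gamma}\Big)=\frac{\kappa(1-2q)^2\omega}{\gamma}=:I.$$
Draw $k$ sets $W_j$ of size $r$ as in Lemma 6, and let $z_j=\Pi1_{W_j}/\|\Pi1_{W_j}\|$. By Lemma 9, the denominators are $\sqrt{(\gamma+o(1))r}$. By Lemma 6, the maximum is at least $(1-o(1))\sqrt{r/\gamma}\,(\omega(1-2q)-\varepsilon)$ with high probability. Substituting $r=\lfloor(1-\varepsilon)\ln k/I\rfloor$ gives (6). ∎

*Proof of Theorem 2.* Let the profile of the output, computed from the unprojected rows, tend to $a\delta_q+\mu'$ with $\mu'(\{q\})=0$. Let $b$ be the mass of $\mu'$. Lemma 4 and Proposition 5(c) give
$$a+\beta b\le a+2\sigma^2\int\chi\,d\mu'\le2\sigma^2.\tag{7}$$

Gains are bounded and $\ln k\le n^{1/4}$, so the clusters with $\|y_S\|^2>n^{0.3}$ cover $o(m)$ vertices. Their gain is $o(1)$ by Proposition 5(c).

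For any other cluster, $J=\{v:|y_{Sv}|>\varepsilon\}$ has at most $n^{1/3}$ elements for large $n$. Let $z$ be a unit vector in the range of $\Pi$ with $\langle z,y_S\rangle=\|\Pi y_S\|$. Its restriction to $J$ satisfies $\|z_J\|^2=\langle z,\Pi z_J\rangle\le\|\Pi z_J\|$. So $\|z_J\|^2\le\gamma+o(1)$ by Lemma 9. For $t\in(0,1]$, Cauchy–Schwarz gives
$$\|\Pi y_S\|^2\le\Big(\frac\gamma t+1-\gamma+o(1)\Big)\Big(t\sum_{v\in J}y_{Sv}^2+\sum_{v\notin J}y_{Sv}^2\Big).$$
Sum with weights $|S|/N$, pass to the limit, and let $\varepsilon\to0$. By Proposition 10,
$$\omega/\kappa\le(\gamma/t+1-\gamma)(tb+a)\qquad\text{for all }t\in(0,1].$$

At $t=\beta$, the right side is at most $\omega/\kappa$ by (7). So (7) is tight, which means $\mu'=b\delta_{1-q}$ and $a+\beta b=2\sigma^2$. Moreover, $t=\beta$ minimizes the right side, and differentiating gives $\gamma a=(1-\gamma)\beta^2b$. These two equations give $\kappa b=\gamma/\omega$. Now apply (1). ∎

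## 7 Planting Real Clusters

Assume the setting of Theorem 3. We treat both objectives together. Let $h=\kappa$ for $k$-means and $h=\chi$ for the objective in (c), and put $\Psi(x)=h(x)(x-q)^2$. We have
$$\sum_{u\in S}D(B_{uv}\|x_{Sv})=\sum_{u\in S}D(B_{uv}\|q)-|S|\,D(x_{Sv}\|q).$$
So in both cases step 2 maximizes, up to $o(1)$,
$$H(\mathcal F)=\int h\,d\mu_{\mathcal F}=\frac1N\sum_S|S|\sum_v\Psi(x_{Sv}).$$
The function $\Psi$ is strictly convex and $\Psi(q)=0$. Hence $\psi(w)=c\,\Psi(q+(p-q)w)/w$ is strictly increasing on $(0,1]$. Put $A=\psi(1)=c\Psi(p)$.

**Proposition and Analysis.** Let $\eta\to0$ so slowly that $(n+\ell)/\eta=o(\ell\ln k)$ and $\max_{i\ne j}|V_i\cap V_j|/\eta^2=o(\ln k)$. For a cluster $S$, let $T_S$ be the union of the cells $S\cap U_i$ of size at least $\eta|S|$. If $T_S$ is nonempty, let $w_S=\max_i|T_S\cap U_i|/|T_S|$. Empty sets are omitted below. Put $\rho=\sum_S|T_S|/m$.

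**Proposition 11.** *The planted partition has $H=A+o(1)$. Every partition into at most $k$ sets satisfies*
$$H(\mathcal F)\le\sum_S\frac{|T_S|}{m}\psi(w_S)+1-\rho+o(1)\le\rho A+1-\rho+o(1).$$

*Proof.* Call two arrays $(x_S)$ and $(x'_S)$ *close* if $\sum_S|S|\,\|x_S-x_S'\|^2=o(N)$. If one of two close arrays has bounded gain, their profiles have the same limits. Indeed, for a polynomial $f$, the values of $f(x)(x-q)^2$ at $x$ and $x'$ differ by $O(|x-x'|(|x-q|+|x'-q|))$. Cauchy–Schwarz and polynomial approximation finish the argument.

Couple $B$ with a pure noise matrix $B^0$ that agrees with it outside the planted blocks. For a set $S$, let $w_i=|S\cap U_i|/|S|$, and let $x^0_S$ be its row average in $B^0$. Then
$$\|x_S-x_S^0\|^2\le\Big\|\sum_iw_i1_{V_i}\Big\|^2\le r\max_iw_i+o(\ln k).\tag{8}$$
Every cell of $S\setminus T_S$ has fewer than $\eta|S|$ elements. By (8), the arrays of the family $\{S\setminus T_S\}$ in $B$ and $B^0$ are close. As $h\le\chi$, Proposition 5(c) gives $H(\{S\setminus T_S\})\le1-\rho+o(1)$.

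Let $\bar x_S=q\mathbf 1+(p-q)\sum_iw_i1_{V_i}$ be the row average in $\mathbf EB$. For a fixed set $C$, Hoeffding's inequality gives $\mathbf E\exp(|C|\,\|x_C-\bar x_C\|^2)\le3^n$. Take a union bound over the at most $k2^\ell$ subsets $C$ of planted left clusters. All of them satisfy $|C|\,\|x_C-\bar x_C\|^2=O(n+\ell)$. In particular, $(x_{U_i})$ and $(\bar x_{U_i})$ are close, which proves the first claim.

Each $T_S$ has at most $1/\eta$ cells. By convexity and the choice of $\eta$, the arrays $(x_{T_S})$ and $(\bar x_{T_S})$ are close, and the latter has bounded gain. Only $o(\ln k)$ right vertices lie in two of the sets $V_i$ belonging to the cells of $T_S$. With $w_i$ now the cell proportions of $T_S$,
$$\sum_v\Psi(\bar x_{T_S,v})\le\Big(\sum_iw_i\psi(w_i)+o(1)\Big)\ln k\le(\psi(w_S)+o(1))\ln k.$$
Finally, convexity of $\Psi$ gives $H(\mathcal F)\le H(\{T_S\})+H(\{S\setminus T_S\})$. ∎

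*Proof of Theorem 3.* Suppose $A>1$. The output has $H\ge A-o(1)$. By Proposition 11, $\rho\to1$, and $w_S\to1$ outside clusters that cover $o(m)$ vertices. Thus $\sum_S\max_i|S\cap U_i|=(1-o(1))m$.

Map each $S$ to a maximizing index. The image has $(1-o(1))k$ elements, so only $o(k)$ indices have several preimages. After relabeling, all but $o(m)$ left vertices are correct, and $|\tilde U_i\Delta U_i|=o(\ell)$ for all but $o(k)$ indices. Since $\ln(kn)=o(\ell)$, Hoeffding's inequality gives $\max_i\|x_{U_i}-\bar x_{U_i}\|_\infty=o(1)$. For these indices, the densities in $\tilde U_i$ are therefore $p+o(1)$ on $V_i$ and $q+o(1)$ elsewhere. The vote returns exactly $V_i$ provided that $\theta<p$. This condition on the threshold is needed for any recovery statement, and we assume it in (a) and (c), as in [11]. This proves (a) and the first half of (c).

Next, let $h=\kappa$ and $A<1$. For $\nu=0$, Proposition 8 used only that almost all rows have density $q+o(1)$ on $V'$. This still holds because $r=o(\sqrt n)$. So the output has $H\ge1-o(1)$, and Proposition 11 forces $\rho\to0$.

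The Jaccard coefficient of $U_i$ and $S$ is at most $|S\cap U_i|/\max\{\ell,|S|\}$. Hence $Q\le\eta+\rho\to0$. Also $\sum_S\max_i|S\cap U_i|\le(\eta+\rho)m$, so by (8) the arrays of the output in $B$ and $B^0$ are close. The output is therefore near-optimal for $B^0$. By (5), its profile tends to $\delta_{1-q}/\kappa$ in $B^0$, and hence in $B$. Now (1) proves (b).

For the second half of (c), the mutual information between the labels and $G$ is at most the divergence of the planted law from pure noise. This divergence is $mrD(p\|q)=(cD(p\|q)+o(1))N$. There are $e^{(1-o(1))N}$ balanced labelings, and one output recovers at most $k!\,2^mk^{o(m)}=e^{o(N)}$ of them. By Fano's inequality, the success probability is at most $cD(p\|q)+o(1)$, which is bounded away from 1. ∎
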